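# One-Bit Matching for the Kurtosis Criterion: Exact Separation on the Unitary Group, a Dimension-Free Bound on the Orthogonal Group, and the Cost of Wrong Bits

Claude

*Autonomous unpublished manuscript*

**The one-bit-matching theorem of Xu (2007) states that every local maximum of a weighted kurtosis criterion on the orthogonal group separates all the sources, provided that the kurtosis signs of the models match those of the sources. This article corrects that theorem and extends it to any number $d$ of wrong signs. The setting is the population criterion for a square, noiseless, whitened mixture, with nonzero kurtoses and model constants. When $d=0$ and the search runs over unitary matrices, every local maximum separates all the sources exactly, whatever the magnitudes of the weights, and this includes real sources. In general, the squared Frobenius distance from a local maximum to a separating matrix is at most $C\gamma^7d$ on the unitary group and $C\gamma^7(d+1)$ on the orthogonal group. Here $C$ is an absolute constant and $\gamma$ is the ratio of the largest to the smallest weight in absolute value. The number of sources does not enter. Examples with bounded $\gamma$ show that linear growth in $d$ is necessary. An example with 65 sources shows that the extra unit on the orthogonal group cannot be removed, so the original statement can fail when both signs occur.**

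## 1 Introduction

In independent component analysis (ICA), one observes a mixture $x=As$ of $n$ independent sources and seeks $W$ such that $y=Wx$ reproduces them up to order and scale (Comon, 1994). We take the sources to be centered, with unit variances and finite fourth moments. After whitening, $A$ is orthogonal, or unitary for complex data. For unitary $W$, put $R=(r_{ij})=WA$. The kurtosis of an output is

$$\kappa(y_i)=\mathbb E|y_i|^4-2-|\mathbb Ey_i^2|^2=\sum_j|r_{ij}|^4\nu_j,\qquad \nu_j=\kappa(s_j).\tag{1.1}$$

The one-bit-matching conjecture (Xu, Cheung, & Amari, 1998) holds that separation requires only the right kurtosis signs in the model densities. Keeping only skewness and kurtosis, and using models of zero skewness, Liu, Chiu, and Xu (2004) reduced the ICA problem to the real case of

$$\max_{R\in\mathcal G}J(R),\qquad J(R)=\sum_i k_i\kappa(y_i)=\sum_{i,j}w_{ij}|r_{ij}|^4,\qquad w_{ij}=k_i\nu_j.\tag{1.2}$$

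The constant $k_i$ has the sign of the kurtosis of model $i$. In this article $\mathcal G$ is either the orthogonal group $O(n)$ or the unitary group $U(n)$, and all $k_i$ and $\nu_j$ are nonzero.

When the signs match, the global maxima of equation 1.2 separate the sources (Liu et al., 2004; see also Zarzoso, Comon, & Phlypo, 2010). Ma, Liu, and Xu (2005) obtained the same conclusion for local maxima when $n=2$, and theorem 1 of Xu (2007) asserts it on $O(n)$ for every $n$. The argument there first drops the orthogonality constraints and then claims that restoring them creates no new local maximum. Section 3.1 shows that this step can fail. The question differs from that for the exact likelihood, where Ge and Ma (2010) found spurious maxima experimentally.

A complete answer is available when all $w_{ij}=1$. Zhai, Yang, Liao, Wright, and Ma (2020) conjectured that the local maxima on $O(n)$ are then the signed permutations, and Boumal (2024) and Jin (2026) proved it. Taner and Studer (2026) described the global maxima of the same function on $U(n)$. Convergence results are also known for deflation (Delfosse & Loubaton, 1995) and for a Gram–Schmidt algorithm with identically distributed sources (Papadias, 2000). None of these results covers the local maxima of equation 1.2 with weights of both signs.

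Three numbers govern that case:

$$d=\bigl|\#\{i:k_i>0\}-\#\{j:\nu_j>0\}\bigr|,\qquad \gamma=\frac{\max|w_{ij}|}{\min|w_{ij}|},\qquad \chi=\begin{cases}1,&\mathcal G=O(n),\\0,&\mathcal G=U(n).\end{cases}$$

Thus $d$ counts the wrong bits, and one-bit matching means $d=0$. Call a position $(i,j)$ *matched* if $w_{ij}>0$ and *mismatched* otherwise. A matrix in $\mathcal G$ is *separating* if it has one nonzero entry in each row. At least $d$ of these entries are mismatched. Let $\mathcal S$ be the set of separating matrices with exactly $d$ mismatched nonzero entries.

Section 2 proves that every local maximum satisfies

$$\min_{\Pi\in\mathcal S}\|R-\Pi\|_F^2\le C\gamma^7(d+\chi)\tag{1.3}$$

with an absolute constant $C$. For $d=0$ on $U(n)$, this gives exact separation for all magnitudes of the weights. For $d=0$ on $O(n)$, the conclusion is weaker than the one Xu stated, and necessarily so. Section 3 shows that the order $d+\chi$ is attained, with bounded $\gamma$, for every $n\ge65$ and every $d\le n$.

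## 2 One-Bit-Matching Theorem with Wrong Bits Allowed

**2.1 Second-Order Conditions and the CS Decomposition.** Rescale $J$ so that $1\le|w_{ij}|\le\gamma$. The proof of equation 1.3 uses only these bounds and the signs of the $w_{ij}$, not their product form. The letter $C$ denotes absolute constants that may change from line to line. We often use the Schur test: a matrix whose absolute row and column sums are at most $c$ has operator norm at most $c$.

Define matrices $P$, $Q$, $Q^\pm$, $G$, and $\Lambda$ by

$$p_{ij}=|r_{ij}|^2,\quad q_{ij}=w_{ij}p_{ij},\quad q^\pm_{ij}=\max(\pm q_{ij},0),\quad G_{ij}=q_{ij}r_{ij},\quad \Lambda=GR^*.$$

The matrix $P$ is doubly stochastic, so the absolute row and column sums of $Q$ and $G$ are at most $\gamma$.

Let $\Omega$ be skew-Hermitian, and real if $\mathcal G=O(n)$. We call $R$ a *second-order point* if, for every such $\Omega$, the function $t\mapsto J(e^{t\Omega}R)$ has zero first derivative and nonpositive second derivative at $0$. Every local maximum is a second-order point.

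The first derivative is $4\operatorname{Re}\operatorname{tr}(\Lambda^*\Omega)$, so the first condition says that $\Lambda$ is Hermitian. With $\Delta=\Omega R$, the second derivative is then $4H(\Omega)$, where

$$H(\Omega)=\sum_{a,b}w_{ab}\Bigl[p_{ab}|\Delta_{ab}|^2+2\bigl(\operatorname{Re}(\bar r_{ab}\Delta_{ab})\bigr)^2\Bigr]-\operatorname{tr}(\Lambda\Omega\Omega^*).\tag{2.1}$$

Throughout section 2, $R$ is a second-order point. The bracket in equation 2.1 lies between $0$ and $3p_{ab}|\Delta_{ab}|^2$, and therefore

$$\operatorname{tr}(\Lambda\Omega\Omega^*)\ge-3\sum_{a,b}q^-_{ab}|\Delta_{ab}|^2.\tag{2.2}$$

We track the contribution of the mismatched entries and the negative part of $\Lambda$:

$$\beta=\sum_{a,b}q^-_{ab}p_{ab},\qquad \tau=\max\{0,-\lambda_{\min}(\Lambda)\}.$$

Since $q^-_{ab}\le\gamma p_{ab}$ and $\|\Lambda\|_{op}=\|G\|_{op}$, we have

$$\|Q^-\|_F^2\le\gamma\beta,\qquad\tau\le\gamma.\tag{2.3}$$

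Split the outputs into two classes by the sign of $k_i$, and the sources by the sign of $\nu_j$. Write

$$\rho(\theta)=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.$$

We use the following form of the CS decomposition (Paige & Saunders, 1981). *The source and output spaces have orthonormal bases, with each vector supported in one class, in which $R$ is a direct sum of $1\times1$ blocks equal to $1$ and rotations $\rho(\theta)$ with $0<\theta<\pi/2$. On each side, a rotation involves one vector of the positive class and one of the negative class, in that order. The bases are real when $R$ is real.*

The proof of equation 1.3 has three steps. We bound $\beta$, then bound the number of outputs that remain mixed, and finally show that these outputs control the error in all the others.

**2.2 Mismatched Entries.** The real and complex cases differ only in the following lemma.

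**Lemma 1.** *We have $\beta\le8\chi\sqrt{\gamma\tau}+d\tau$. In particular, $\beta\le8\gamma(d+\chi)$.*

**Proof.** The CS decomposition has two kinds of mismatched $1\times1$ blocks, according to the class of the source vector. By counting dimensions, their numbers differ by $d$. Two blocks of opposite kinds form a rotation $\rho(\pi/2)$ after one basis vector is negated. Pair them in this way until only $d$ remain.

Denote the remaining blocks by $R\hat v_h=\hat u_h$, $h=1,\ldots,d$. Denote the rotations by $RV_l=U_l\rho(\theta_l)$, where $U_l$ and $V_l$ are $n\times2$ and $0<\theta_l\le\pi/2$. Setting the matched entries of $R$ to zero gives

$$Y=\sum_l\sin\theta_l\,U_l\rho(\pi/2)V_l^*+\sum_h\hat u_h\hat v_h^*.$$

We have $-\beta=\operatorname{tr}(GY^*)=\operatorname{Re}\operatorname{tr}(\Lambda RY^*)$. The symmetric part of $\rho(\theta-\pi/2)$ is $(\sin\theta)I$, so

$$-\beta=\sum_l\lambda_l\sin^2\theta_l+\sum_h\hat u_h^*\Lambda\hat u_h,\qquad\lambda_l=\operatorname{tr}(U_l^*\Lambda U_l)\ge-2\tau.\tag{2.4}$$

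The second sum is at least $-d\tau$. It remains to control the negative $\lambda_l$. Let $\Sigma=\operatorname{diag}(1,-1)$ and $K_l=\Sigma\rho(-\theta_l)$. Each $K_l$ is real, symmetric, and orthogonal.

On $U(n)$, take $\Omega=\sqrt{-1}\,U_lK_lU_l^*$. Then $\Omega\Omega^*=U_lU_l^*$, and $\Delta=\sqrt{-1}\,U_l\Sigma V_l^*$ vanishes at every mismatched position. Equation 2.2 gives $\lambda_l\ge0$, and hence $\beta\le d\tau$.

On $O(n)$, take $l\ne m$ and $\Omega=U_lK_mU_m^T-U_mK_mU_l^T$. Then

$$\Omega\Omega^T=U_lU_l^T+U_mU_m^T,\qquad\Delta=U_l\Sigma V_m^T-U_m\Sigma\rho(\theta_l-\theta_m)V_l^T.$$

The mismatched part of $\Delta$ has squared Frobenius norm $2\sin^2(\theta_l-\theta_m)$. By equation 2.2,

$$\lambda_l+\lambda_m\ge-6\gamma(\theta_l-\theta_m)^2.$$

List the indices with $\lambda_l<0$ in order of increasing angle. If $m$ immediately follows $l$ in this list, then

$$|\lambda_l|\le\min\{2\tau,\,6\gamma(\theta_m-\theta_l)^2\}\le\sqrt{12\gamma\tau}\,(\theta_m-\theta_l).$$

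The gaps sum to at most $\pi/2$, and the last index contributes at most $2\tau\le2\sqrt{\gamma\tau}$. The negative $\lambda_l$ thus have total absolute value at most $(2+\pi\sqrt3)\sqrt{\gamma\tau}\le8\sqrt{\gamma\tau}$. Equation 2.4 completes the proof. ∎

**2.3 Mixed Outputs.** The next lemma uses the pivot direction of Jin (2026) and adapts his computation to signed weights and complex entries. Jin applies it at a largest entry, whereas we will sum it over many entries. Put

$$T^\pm_{ij}=\sum_{b\ne j}q^\pm_{ib}p_{ib}+\sum_{a\ne i}q^\pm_{aj}p_{aj},\qquad Z_{ij}=\sum_{a\ne i,\ b\ne j}q^-_{ab}p_{aj}p_{ib}.$$

**Lemma 2.** *At a matched position $(i,j)$, with $p=p_{ij}$,*

$$3q_{ij}(1-p)^2+(3p-1)(T^+_{ij}-T^-_{ij})\le3Z_{ij}.\tag{2.5}$$

*Consequently, if $p>1/2$,*

$$3p(1-p)^2\le2T^-_{ij}+3Z_{ij}.\tag{2.6}$$

**Proof.** Multiplying a column of $R$ by a scalar of modulus one preserves the second-order conditions and the matrices $P$, $Q$, and $\Lambda$. We may therefore assume that $r=r_{ij}\ge0$. Let $v=Re_j$ and $\Omega=e_iv^*-ve_i^*$. For $a\ne i$ and $b\ne j$,

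$$\Delta_{ij}=1-p,\quad\Delta_{ib}=-r\,r_{ib},\quad\Delta_{aj}=-r\,r_{aj},\quad\Delta_{ab}=-r_{aj}r_{ib}.$$

The sum in equation 2.1 is thus at least $3q_{ij}(1-p)^2+3p(T^+_{ij}-T^-_{ij})-3Z_{ij}$. Since $\Lambda v=Ge_j$,

$$\operatorname{tr}(\Lambda\Omega\Omega^*)=\Lambda_{ii}+v^*\Lambda v-2r\operatorname{Re}(e_i^*\Lambda v)=T^+_{ij}-T^-_{ij}.$$

Now $H(\Omega)\le0$ gives equation 2.5. Equation 2.6 follows from $q_{ij}\ge p$ and $0<3p-1\le2$. ∎

Call a position *dominant* if it is matched and $p_{ij}>1/2$. Each row and column contains at most one. Let $\mathcal A$ and $\mathcal B$ be the sets of rows and columns, respectively, that contain none, and let $L=|\mathcal A|=|\mathcal B|$. Let $P'$ be $P$ with its dominant entries set to zero, and put

$$\sigma=\sum_{(i,j)\text{ dominant}}(1-p_{ij})^2.$$

The squared entries of $P'$ in the rows outside $\mathcal A$ sum to at most $\sigma$. The same holds for the columns outside $\mathcal B$.

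**Lemma 3.** *We have*

$$\sigma\le9\gamma\beta,\qquad\|P'\|_F^2\le250\gamma^2\beta,\qquad\sum_{a\in\mathcal A}\Lambda_{aa}\le250\gamma^2\beta.$$

**Proof.** Sum equation 2.6 over the dominant positions, and let $M$ be their indicator matrix. The terms $T^-_{ij}$ sum to at most $2\beta$. By equation 2.3 and $\|P'\|_{op}\le1$, the terms $Z_{ij}$ sum to

$$\langle Q^-,P'M^TP'\rangle\le\|Q^-\|_F\|M^TP'\|_F\le\sqrt{\gamma\beta\sigma}.$$

Hence $\frac32\sigma\le4\beta+3\sqrt{\gamma\beta\sigma}\le4\beta+\frac12\sigma+\frac92\gamma\beta$, which proves the first bound.

Next let $\mathcal N$ be the set of matched positions in $\mathcal A\times\mathcal B$, and let $\alpha=\sum_{\mathcal N}q_{ij}p_{ij}$. On $\mathcal N$ we have $p_{ij}\le1/2$, so $|1-3p_{ij}|\le1-p_{ij}$. Define $\omega_{ij}=p_{ij}/(1-p_{ij})$ on $\mathcal N$ and $\omega_{ij}=0$ elsewhere. Multiplying equation 2.5 by $\omega_{ij}$ and summing gives

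$$3\sum_{\mathcal N}q_{ij}p_{ij}(1-p_{ij})\le\sum_{\mathcal N}p_{ij}T^+_{ij}+\sum_{\mathcal N}p_{ij}T^-_{ij}+3\sum_{\mathcal N}\omega_{ij}Z_{ij}.\tag{2.7}$$

Consider the coefficient of $q^+_{ab}p_{ab}$ in the first sum on the right. It is at most $2(1-p_{ab})$ on $\mathcal N$, at most $1$ if exactly one of $a\in\mathcal A$ and $b\in\mathcal B$ holds, and zero if neither holds. That sum is therefore at most

$$2\sum_{\mathcal N}q_{ij}p_{ij}(1-p_{ij})+2\gamma\sigma.$$

The second sum is at most $2\beta$. Since $\omega_{ij}\le2p_{ij}$, the third satisfies

$$\sum_{\mathcal N}\omega_{ij}Z_{ij}\le\langle Q^-,P\omega^TP\rangle\le\sqrt{\gamma\beta}\,\|\omega\|_F\le2\sqrt{\gamma\beta\alpha}.$$

Substituting these bounds into equation 2.7, we obtain

$$\tfrac12\alpha\le2\gamma\sigma+2\beta+6\sqrt{\gamma\beta\alpha}\le2\gamma\sigma+2\beta+\tfrac14\alpha+36\gamma\beta.$$

Thus $\alpha\le224\gamma^2\beta$. The remaining claims follow from $\|P'\|_F^2\le\alpha+\beta+2\sigma$ and

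$$\sum_{a\in\mathcal A}\Lambda_{aa}=\sum_{a\in\mathcal A}\sum_bq_{ab}p_{ab}\le\alpha+\gamma\sigma.\qquad∎$$

Lemma 3 alone does not bound $L$, because an evenly spread block of any size contributes only $1$ to $\|P'\|_F^2$. However, a large block of this kind provides many directions in which to test $\Lambda$. These make $\tau$ small, and lemma 1 then makes $\beta$ too small for the block to exist. The use of spare directions to bound a multiplier resembles the rank-deficiency argument in low-rank semidefinite programming (Journée, Bach, Absil, & Sepulchre, 2010).

**Lemma 4.** *We have $L\le C\gamma^6(d+\chi)$.*

**Proof.** If $\beta=0$, then $P'=0$ and $L=0$. Assume $\beta>0$, so that $\tau>0$ by lemma 1.

Let $\phi$ be a unit vector with $\Lambda\phi=-\tau\phi$, and let $\psi=R^*\phi$. For $a\in\mathcal A$, take $\Omega_a=\phi e_a^*-e_a\phi^*$. Direct computation gives

$$\operatorname{tr}(\Lambda\Omega_a\Omega_a^*)=\Lambda_{aa}-\tau+2\tau\operatorname{Re}(\phi_a^2),\qquad\sum_{a\in\mathcal A}|(\Omega_aR)_{cb}|^2\le2|\phi_c|^2+2|\psi_b|^2.$$

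Sum equation 2.2 over these directions. The row and column sums of $Q^-$ are at most $\gamma$, so

$$\sum_{a\in\mathcal A}\Lambda_{aa}-L\tau+2\tau\ge-12\gamma.$$

By lemma 3 and $\tau\le\gamma$,

$$L\tau\le250\gamma^2\beta+14\gamma.\tag{2.8}$$

Now write $G=G_0+G_1$, where $G_0$ consists of the dominant entries. Then $\|G_1\|_F\le\gamma\|P'\|_F$. Let $D$ be the coordinate projection onto $\mathcal A$. Since $\Lambda$ is Hermitian and $DG_0=0$,

$$\|GR^*D\|_F=\|D\Lambda\|_F=\|DG\|_F\le\|G_1\|_F.$$

It follows that $\|G_0R^*D\|_F\le2\gamma\|P'\|_F$. Each column of $G_0$ outside $\mathcal B$ has one nonzero entry, of squared modulus greater than $1/8$, and these entries lie in distinct rows. Hence

$$\sum_{a\in\mathcal A,\ b\notin\mathcal B}p_{ab}\le32\gamma^2\|P'\|_F^2.\tag{2.9}$$

If $L\le64\gamma^2\|P'\|_F^2$, lemmas 1 and 3 give $L\le C\gamma^5(d+\chi)$.

Otherwise equation 2.9 shows that the $L^2$ entries of $P$ in $\mathcal A\times\mathcal B$ sum to at least $L/2$. The Cauchy–Schwarz inequality gives $\|P'\|_F\ge1/2$, so $\beta\ge1/(1000\gamma^2)$ by lemma 3. Equation 2.8 then yields $L\tau\le C\gamma^3\beta$.

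By lemma 1, either $\beta\le2d\tau$, or else $\chi=1$ and $\beta^2\le256\gamma\tau$. In the first case $L\le C\gamma^3d$. In the second, $L\le C\gamma^4/\beta\le C\gamma^6$. ∎

**2.4 The Dimension-Free Bound.** We must still show that small errors in the other outputs cannot accumulate as $n$ grows. Let $\delta=1/(14\gamma)$. Call a position *clean* if it is matched and $p_{ij}\ge1-\delta$, and call its row and column clean as well. Let $N$ be the number of rows that are not clean, which is also the number of such columns.

**Lemma 5.** *We have $\sum_{(i,j)\text{ clean}}(1-p_{ij})\le2\sqrt\gamma\,N$.*

**Proof.** Fix a clean position $(i,j)$ and put $\varepsilon=1-p_{ij}$. For another clean position $(a,b)$, let $t_c=r_{ic}\bar r_{ac}$. Orthogonality and $\Lambda=\Lambda^*$ give

$$\sum_ct_c=0,\qquad\sum_c(q_{ic}-q_{ac})t_c=0.$$

For $c\ne j,b$ we have $|q_{ic}-q_{ac}|\le2\gamma\delta=1/7$. Also, $\sum_{c\ne j,b}|t_c|\le\sqrt{\varepsilon\delta}$ by the Cauchy–Schwarz inequality. The numbers $\mu=q_{ij}-q_{aj}$ and $\mu'=q_{ab}-q_{ib}$ are both at least $6/7$, and

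$$|t_j+t_b|\le\sqrt{\varepsilon\delta},\qquad|\mu t_j-\mu't_b|\le\tfrac17\sqrt{\varepsilon\delta}.$$

Solving for $t_j$ and $t_b$ bounds each modulus by $\frac{13}{12}\sqrt{\varepsilon\delta}$. Since $p_{ij},p_{ab}\ge13/14$,

$$p_{aj}\le2\delta\varepsilon,\qquad p_{ib}\le2\delta\varepsilon.\tag{2.10}$$

Let $\ell$ be the sum of row $i$ of $P$ over the columns that are not clean. Let $\ell'$ be the sum of column $j$ over the rows that are not clean. Equation 2.10 gives

$$T^-_{ij}\le\gamma(\ell^2+\ell'^2+4\delta\varepsilon^2).$$

A mismatched entry of $P$ in a clean row or column is at most $\delta$, so $Z_{ij}\le\gamma(\ell\ell'+\delta\varepsilon^2)$. Equation 2.6 now yields

$$3(1-\delta)\varepsilon^2\le2\gamma(\ell+\ell')^2+11\gamma\delta\varepsilon^2.$$

Since $3\delta+11\gamma\delta\le1$, we conclude that $\varepsilon\le\sqrt\gamma(\ell+\ell')$. Over all clean positions, each of $\ell$ and $\ell'$ sums to at most $N$. ∎

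**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $n$, all nonzero $k_i$ and $\nu_j$, and $\mathcal G=O(n)$ or $U(n)$, every second-order point $R$ of equation 1.2 satisfies*

$$\min_{\Pi\in\mathcal S}\|R-\Pi\|_F^2\le C\gamma^7(d+\chi).$$

*In particular, this holds at every local maximum.*

**Proof.** A row that is not clean either belongs to $\mathcal A$ or has a dominant entry with $1-p_{ij}>\delta$. By lemmas 1, 3, and 4,

$$N\le L+\sigma/\delta^2\le C\gamma^6(d+\chi).$$

Set $\Pi_{ij}=r_{ij}/|r_{ij}|$ at the clean positions. These positions are matched, so the remaining rows and columns still have sign imbalance $d$. We can therefore complete $\Pi$ to a member of $\mathcal S$.

A clean row contributes $2-2\sqrt{p_{ij}}\le2(1-p_{ij})$ to $\|R-\Pi\|_F^2$, and any other row contributes at most $4$. Lemma 5 gives $\|R-\Pi\|_F^2\le4(\sqrt\gamma+1)N$. ∎

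Let $\pi$ be the permutation underlying $\Pi$. The interference power in output $i$ is $1-p_{i\pi(i)}$, and these powers sum to at most $\|R-\Pi\|_F^2$. Hence at most $C\gamma^7(d+\chi)/\varepsilon$ outputs have interference above $\varepsilon$, however many sources there are.

**2.5 Unitary Search versus Orthogonal Search.** When $d=\chi=0$, the dependence on $\gamma$ disappears.

**Theorem 2.** *Suppose that all $k_i$ and $\nu_j$ are nonzero and that $d=0$. On $U(n)$, the set of second-order points and the set of local maxima of $J$ both equal $\mathcal S$. Every other stationary point has a direction of strictly positive second derivative.*

**Proof.** By theorem 1, every second-order point lies in $\mathcal S$. Conversely, take $\Pi\in\mathcal S$, and consider a nearby matrix with $p_{i\pi(i)}=1-\varepsilon_i$ and $\varepsilon_i\le1/\gamma$. Its $i$th row contributes at most

$$w_{i\pi(i)}(1-\varepsilon_i)^2+\gamma\varepsilon_i^2\le w_{i\pi(i)}$$

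to $J$. Thus $\Pi$ is a local maximum. ∎

Equation 1.1 holds for real sources and complex $W$, and $W\mapsto WA$ is a diffeomorphism of $U(n)$. We therefore get the following corollary.

**Corollary 1.** *Let the sources and the whitened mixing matrix $A$ be real, with nonzero $k_i,\nu_j$ and $d=0$. Every local maximum of $\sum_ik_i\kappa(y_i)$ over $W\in U(n)$ has the form $W=\Pi A^T$ with $\Pi\in\mathcal S$. Removing one phase from each row gives a real demixing matrix.*

On either group, the outcome of a search can be tested from the outputs alone, because $\Lambda_{ia}=k_i\operatorname{cum}(y_i,\bar y_i,y_i,\bar y_a)$.

**Corollary 2.** *At a second-order point on either group, $\Lambda$ is positive semidefinite if and only if $d=0$ and $R\in\mathcal S$.*

**Proof.** If $\tau=0$, lemmas 1 and 3 give $P'=0$. Each row then has a single nonzero entry, and that entry is matched. Conversely, for such a matrix, $\Lambda$ is diagonal with positive entries. ∎

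## 3 Spurious Maxima and Sharpness of the Bound

**3.1 Full Matching on the Orthogonal Group.** The term $\chi$ cannot be removed from theorem 1.

**Theorem 3.** *There is an absolute constant $\gamma_0$ with the following property. For any $n_+\ge64$ and $n_-\ge1$, there are vectors $k$ and $\nu$, each with $n_+$ positive and $n_-$ negative entries and with $\gamma\le\gamma_0$, for which $J$ has a local maximum on $O(n_++n_-)$ at squared distance at least $3$ from every separating matrix. The Hessian there is negative definite.*

**Proof.** First let $n=65$. With $\mathbf 1\in\mathbb R^{64}$ the vector of ones and $h=1.543125$, take

$$k=(\mathbf 1,-\eta),\qquad\nu=(\mathbf 1,-100h),\qquad R_0=\begin{bmatrix}I-\frac1{40}\mathbf 1\mathbf 1^T&\frac1{10}\mathbf 1\\[2pt]\frac1{10}\mathbf 1^T&\frac35\end{bmatrix}.$$

Let $u=(\mathbf 1/8,0)$, $e=e_{65}$, and $\mathcal V=\{u,e\}^\perp$. The symmetric matrix $R_0$ fixes $\mathcal V$ pointwise, and

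$$R_0u=-0.6u+0.8e,\qquad R_0e=0.8u+0.6e.$$

Thus $R_0$ is orthogonal.

We start at $\eta=0$ and use the derivative formulas of section 2.1 without rescaling the weights. Put $g=(39^3+1)/40^3=0.926875$, so that $g-0.001=0.6h$ exactly. If $E$ is the orthogonal projection onto $\mathcal V$, then

$$G=gE+0.6h\,uu^T-0.8h\,ue^T,\qquad\Lambda=gE-h\,uu^T.$$

Since $\Lambda$ is symmetric, $R_0$ is stationary. The upper left block of $Q$ is $0.95I+\mathbf 1\mathbf 1^T/1600$, its upper right block is $-h\mathbf 1$, and its last row is zero.

Every real skew matrix has a unique expression

$$\Omega=\Omega_0+(uv^T-vu^T)+(ez^T-ze^T)+t(ue^T-eu^T),$$

where $v,z\in\mathcal V$ and $\Omega_0=E\Omega E$. Put $\xi=0.6v-0.8z$ and $\zeta=0.8v+0.6z$. The first 64 rows of $\Omega R_0$ are those of

$$\Omega_0+uv^T+\xi u^T+0.8t\,uu^T+(0.6t\,u-\zeta)e^T.$$

The first 64 diagonal entries are the coordinates of $(v+\xi+0.8t\,u)/8$. Equation 2.1 becomes

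$$\begin{aligned}H(\Omega)={}&\tfrac3{1600}\bigl(\|\Omega_0\|_F^2+\|v\|^2+\|\xi\|^2+0.64t^2\bigr)+\tfrac{2.85}{64}\bigl(\|v+\xi\|^2+0.64t^2\bigr)\\&-3h\bigl(\|\zeta\|^2+0.36t^2\bigr)-g\bigl(\|\Omega_0\|_F^2+\|\xi\|^2+\|\zeta\|^2\bigr)+h\bigl(\|v\|^2+t^2\bigr).\end{aligned}$$

Using $\|v+\xi\|^2\le2\|v\|^2+2\|\xi\|^2$, we get

$$H(\Omega)\le-0.9\|\Omega_0\|_F^2-0.09t^2+1.64\|v\|^2-0.83\|\xi\|^2-5.5\|\zeta\|^2.$$

Since $v=0.6\xi+0.8\zeta$, Young's inequality gives $\|v\|^2\le0.48\|\xi\|^2+2.56\|\zeta\|^2$. Therefore

$$H(\Omega)\le-0.9\|\Omega_0\|_F^2-0.09t^2-0.04\|\xi\|^2-\|\zeta\|^2,$$

and the Hessian is negative definite.

By the implicit function theorem, for small $\eta>0$ there is a stationary point $R_\eta$ with negative definite Hessian, and $R_\eta\to R_0$ as $\eta\to0$. For any $R\in\mathcal G$ and any separating $\Pi$,

$$\|R-\Pi\|_F^2\ge2\sum_i\bigl(1-\max_j|r_{ij}|\bigr).\tag{3.1}$$

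At $R_0$ the right side equals $4$. Fix $\eta>0$ so small that it is at least $3$ at $R_\eta$ and that the multiplier satisfies $\Lambda_\eta\succ-2I$.

For larger $n$, append indices with $k_i=\nu_i=2$ or $k_i=\nu_i=-2$, as the sign counts require. The point $R_\eta\oplus I$ is stationary, with multiplier $\Lambda_\eta\oplus4I$. In terms of the blocks of $\Omega$ and the form $H_\eta$ at $R_\eta$,

$$H(\Omega)=H_\eta(\Omega_{11})-\operatorname{tr}\bigl[(\Lambda_\eta+4I)\Omega_{12}\Omega_{12}^T\bigr]-4\|\Omega_{22}\|_F^2.$$

This form is negative definite, and equation 3.1 still gives squared distance at least $3$. All weights come from a fixed finite set of nonzero numbers, which bounds $\gamma$. ∎

Dividing $\nu$ by $100$ leaves the local maxima unchanged and puts every $\nu_j$ above $-2$. The example is therefore realized by actual sources.

**3.2 Partial Matching.** Linear growth in $d$ is necessary even at global maxima.

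**Theorem 4.** *Let $n\ge2$ and $1\le d\le n$. There are $k$ and $\nu$ with $d$ wrong bits and $\gamma\le25$ such that, on either group, every global maximum of $J$ has squared distance at least $d/8$ from every separating matrix.*

**Proof.** Let $m=\max(d,2)$. Take $k_i=1$ for $i\le m$ and $\nu_j=-2$ for $j\le d$. If $d=1$, take $\nu_2=1$. For $i>m$, take $k_i=\nu_i=5$.

Partition $R$ after index $m$, and let $J_1(R_{11})$ be the contribution of the leading block to $J$. Put $\varepsilon=\|R_{12}\|_F^2=\|R_{21}\|_F^2$. Let $O$ be a unitary polar factor of $R_{11}$, chosen real in the real case. If $c_l$ are the singular values of $R_{11}$, the nuclear norm of $O-R_{11}$ is

$$\sum_l(1-c_l)\le\sum_l(1-c_l^2)=\varepsilon.$$

On the convex set of contractions, the gradient of $J_1$ has operator norm at most $8$, by the Schur test. Hence $J_1(R_{11})\le J_1(O)+8\varepsilon$. The weights in the off-diagonal blocks are at most $5$. Using $|r_{ij}|^4\le|r_{ij}|^2$ outside the leading block, we get

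$$J(R)\le J_1(O)+8\varepsilon+10\varepsilon+25(n-m-\varepsilon)=J(O\oplus I)-7\varepsilon.$$

At a global maximum, therefore, $\varepsilon=0$ and $R_{11}$ maximizes $J_1$ on $O(m)$ or $U(m)$.

On that group, $J_1(O)$ is a negative multiple of $\sum|o_{ij}|^4$. For $d=1$, this holds because the two columns have equal sums of fourth powers. The Haar average of $\sum|o_{ij}|^4$ over $O(m)$ is $3m/(m+2)$, so its minimum on either group is at most $3m/4$. By Hölder's inequality,

$$\sum_{i\le m}\max_j|r_{ij}|\le m(3/4)^{1/4}<\tfrac{15}{16}m.$$

Equation 3.1 completes the proof. ∎

For $n=2$ and $d=1$, every maximizer has $p_{ij}=1/2$ throughout. Thus one wrong bit can also prevent the recovery of a source whose sign is correctly modeled, contrary to corollary 1 of Xu (2007).

## 4 Conclusion

For the population kurtosis criterion with nonzero weights, one-bit matching guarantees exact separation at every local maximum on the unitary group, for real as well as complex sources. On the orthogonal group, spurious maxima can occur under full matching, but their total interference is bounded in terms of the weight ratio $\gamma$ alone. With $d$ wrong bits, the bound is $C\gamma^7(d+\chi)$, and its order in $d+\chi$ cannot be improved.

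Several questions remain open. First, the constant and the exponent of $\gamma$ have not been optimized, so when $d+\chi>0$ the bound is informative only for large $n$. Second, the example of theorem 3 uses unequal $|k_i|$. We have not determined whether equal $|k_i|$ restore exact separation on $O(n)$ under full matching, or the smallest $n$ at which a spurious maximum appears. Finally, the effects of finite samples and imperfect whitening require a separate analysis.
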